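# No Lucky Draws: Limits of Randomized Mid-Point Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RAMPAGE methods of Luo, Sahin, Upadhyay, Sharif and Hashemi replace the look-ahead point of Extragradient (EG) by a random quadrature along the exploration segment. They guarantee a squared residual of $\mathcal O(1/k)$. We show that no choice of samples and stepsizes improves this rate by more than a polylogarithmic factor. For each $k$ we construct one smooth convex-concave game, with a co-coercive operator, on which *every* trajectory of these methods has squared residual $\widetilde\Omega(1/k)$ at each of its first $k$ iterates. The stepsizes may be arbitrarily large, and both stepsizes and samples may be chosen with full knowledge of the game. The bound also covers the exact line integral, EG with any line search, and the power-law schedules that accelerate EG on biaffine games. We further determine the exact one-step descent constants of RAMPAGE and RAMPAGE+ on monotone problems. Both allow a smaller range of stepsizes than EG.

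## 1 Introduction

Unconstrained convex-concave games and monotone Variational Inequalities (VIs) reduce to solving $F(\theta^*)=0$ for a monotone operator $F$. EG [2] updates along the value of $F$ at the point $\theta_t-\eta F(\theta_t)$. Luo et al. [1] view this value as a biased estimate of the line average
$$\int_0^1F\big(\theta_t-2\eta vF(\theta_t)\big)\,dv .$$
They estimate the average without bias, using one uniform sample (RAMPAGE) or an antithetic pair (RAMPAGE+). They prove best-iterate bounds of order $1/k$ on $\|F\|^2$, and their experiments show stability at stepsizes where EG fails.

### 1.1 Motivation

If randomization makes longer steps safe, a better sampling law or stepsize rule might give a better rate. On linear problems this happens. Wu, Zheng, Cai and Luo [3] show that power-law stepsizes give EG a squared residual of $\mathcal O(k^{-4/3+\varepsilon})$ on biaffine games. Two stepsizes in a fixed ratio give $\mathcal O(k^{-2+\varepsilon})$. They ask whether such acceleration extends to convex-concave games and monotone VIs.

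The usual way to refute acceleration is to fix the stepsizes and then build an instance against them. This does not apply when the steps are drawn at random or respond to the instance. We therefore fix the instance first and bound every trajectory on it.

### 1.2 Proposed Idea

Our instance is a direct sum of blocks, all driven by the same steps. Slowly rotating linear blocks show that a fast trajectory must contain a run of long steps, at some scale $s$.

Nonlinear blocks, called *chains*, penalize such a run. In each stage of a chain, a pulse travels towards a one-sided quadratic penalty. If the penalty is well placed, a long step queries it before any iterate reaches it. That step then launches a pulse in the next stage that is about $s$ times larger.

The right placement depends on the trajectory, so we include a chain for every placement. There are about $s$ placements per stage. Splitting a unit vector among $s$ orthogonal blocks costs only a factor $\sqrt s$ in amplitude, so each stage still gains about $\sqrt s$. The final pulse enters a block that cannot be solved in $k$ steps.

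### 1.3 Theoretical Contributions

- **Root-Finding Problems and Games:** One game forces a squared residual of $\widetilde\Omega(1/k)$ along all trajectories (Theorem 1). This answers the question of [3] negatively for stepsizes of bounded ratio, whether scheduled, random or adaptive.
- **All Horizons and the VI Gap:** In a Hilbert space, one operator works for all $k$. The restricted gap is $\widetilde\Omega(1/\sqrt k)$ (Corollaries 1.1 and 1.2).
- **Stepsize Range:** For monotone problems, [1] proves descent when $\eta L<\sqrt2/4\approx0.354$. We find the exact thresholds, approximately $0.414$ for RAMPAGE+ on every draw, $0.721$ for RAMPAGE+ in expectation, and $0.651$ for RAMPAGE in expectation (Theorem 2).

## 2 Preliminaries and Problem Formulation

**Operators:** An operator $F$ is $\mu$-co-coercive if
$$\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge\mu\|F(\theta)-F(\theta')\|^2\quad\text{for all }\theta,\theta'.$$
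Such an operator is monotone and $1/\mu$-Lipschitz, so it satisfies all the structural assumptions in [1]. The operator of a game $f(x,z)$ is $(\nabla_xf,-\nabla_zf)$.

We use two standard facts [4]. The gradient of an $L$-smooth convex function is $1/L$-co-coercive. The sum of a $1/L_1$-co-coercive and a $1/L_2$-co-coercive operator is $1/(L_1+L_2)$-co-coercive.

**Ray Steps:** Fix $c\ge2$. For an $L$-Lipschitz operator, a *$c$-ray step* is an update
$$\theta_{t+1}=\theta_t-\eta_t\int_0^1F\big(\theta_t-\sigma_tvF(\theta_t)\big)\,\pi_t(dv),\tag{1}$$
where $\eta_t\ge0$, $\pi_t$ is a probability measure on $[0,1]$, and
$$0\le\sigma_t\le c\max\{\eta_t,1/L\},\qquad \pi_t([1-x,1])\ge x/c\quad(0\le x\le1).\tag{2}$$
The second condition says that the far end of the segment has non-negligible weight. There is no upper bound on $\eta_t$ and no descent requirement.

The unconstrained updates in [1] are $2$-ray steps for every stepsize $\eta$ and every draw $u\in[0,1]$. With $\hat u=\max\{u,1-u\}$, their parameters are as follows.

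| Method | $\eta_t$ | $\sigma_t$ | $\pi_t$ |
|---|---|---|---|
| EG | $\eta$ | $\eta$ | $\delta_1$ |
| RAMPAGE | $\eta$ | $2\eta u$ | $\delta_1$ |
| RAMPAGE+ | $\eta$ | $2\eta\hat u$ | $\frac12\delta_1+\frac12\delta_{(1-\hat u)/\hat u}$ |
| SS-RAMPAGE | $2\eta u$ | $2\eta u$ | $\delta_1$ |
| SS-RAMPAGE+ | $\eta$ | $2\eta\hat u$ | $\hat u\delta_1+(1-\hat u)\delta_{(1-\hat u)/\hat u}$ |
| Exact line integral | $\eta$ | $2\eta$ | uniform |

Forward steps are also $2$-ray steps, as are the Polyak-type steps of [5], by Lemma 3.2 of that paper. For a suitable $c$, the class contains any fixed positive quadrature rule on the exploration segment and both schedules of [3].

## 3 The Limits of RAMPAGE and Their Analyses

### 3.1 Root-Finding Problems and Min-Max Games

**Theorem 1.** *For every $c\ge2$ there is a constant $C$ with the following property. For every $L>0$ and $k\ge3$, there are a finite-dimensional, piecewise quadratic, convex-concave game and a point $\theta_0\ne0$ such that:*

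1. *the operator $F$ of the game is $1/L$-co-coercive, positively homogeneous, and vanishes at $\theta^*=0$;*
2. *every sequence of $c$-ray steps from $\theta_0$ satisfies*
$$\min_{0\le l\le k}\|F(\theta_l)\|^2\ge\frac{L^2\|\theta_0-\theta^*\|^2}{k(\log k)^C}.$$

Appendix B contains the proof. On the same game, Theorem 1 of [1] with $\eta=1/(2L)$ gives RAMPAGE+ the upper bound $16L^2\|\theta_0-\theta^*\|^2/(k+1)$. The worst draws at a constant stepsize are therefore within a polylogarithmic factor of the best draws at the best stepsizes.

**Remark 1.** The game depends only on $c$, $L$ and $k$. Hence the bound holds with probability one for any randomized or adaptive choice of ray steps, including choices that switch between methods. It also holds at all query points of the first $k$ steps, because each is one forward step away from an iterate.

**Corollary 1.1.** *For every $c\ge2$ and $L>0$ there are a constant $C'$, a $1/L$-co-coercive operator on $\ell^2$ with zero $\theta^*=0$, and a point $\theta_0\neq 0$ such that every sequence of $c$-ray steps satisfies*
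$$\|F(\theta_k)\|^2\ge \frac{L^2\|\theta_0-\theta^*\|^2}{k(\log k)^{C'}}\qquad\text{for all }k\ge3 .$$

Here a logarithmic factor is necessary, since $\sum_k\|F(\theta_k)\|^2<\infty$ for RAMPAGE+ with $\eta=1/(2L)$ [1].

### 3.2 Monotone Variational Inequality Problems

For the symmetrically scaled methods, [1] bounds $\operatorname{Gap}_{\mathcal B}(\theta)=\sup_{v\in\mathcal B}\langle F(\theta),\theta-v\rangle$ at the best iterate by $\mathcal O(1/\sqrt k)$. This is tight up to logarithms even without constraints.

**Corollary 1.2.** *In Theorem 1, let $\mathcal B$ be the ball of radius $\|\theta_0-\theta^*\|$ about $\theta^*$. Every sequence of $c$-ray steps satisfies*
$$\min_{0\le l\le k}\operatorname{Gap}_{\mathcal B}(\theta_l)\ge\frac{L\|\theta_0-\theta^*\|^2}{\sqrt{k(\log k)^C}}.$$

Both corollaries are proved in Appendix C.

### 3.3 The Stepsize Range

The root-finding guarantees of [1] come from a one-step decrease of the distance to a solution. For $F(\theta_0)\ne0$, set
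$$\Delta=\frac{\|\theta_1-\theta^*\|^2-\|\theta_0-\theta^*\|^2}{\eta^2\|F(\theta_0)\|^2}.$$

**Theorem 2.** *Fix $\eta,L>0$. Over all monotone $L$-Lipschitz operators, zeros $\theta^*$ and starting points, the suprema are as follows.*

| Method | Quantity | Supremum | Negative exactly when |
|---|---|---|---|
| RAMPAGE+, draw $u$ | $\Delta$ | $-1+2(2u-1)^2\eta L+\eta^2L^2$ | $\eta L<\sqrt2-1$ (for all $u$) |
| RAMPAGE+ | $\mathbb E\Delta$ | $-1+\frac23\eta L+\eta^2L^2$ | $\eta L<(\sqrt{10}-1)/3$ |
| RAMPAGE | $\mathbb E\Delta$ | $-1+\frac23\eta L+\frac43\eta^2L^2$ | $\eta L<(\sqrt{13}-1)/4$ |

*Each supremum is approached by operators on $\mathbb R^2$ with a unique zero.*

Appendix D contains the proof. The draw $u=1/2$ is EG, whose threshold is $\eta L<1$. Every other draw has a strictly worse constant. These thresholds concern one-step descent, and we do not claim divergence above them.

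## 4 Conclusion

Up to logarithms, the best-iterate rate of [1] cannot be improved by removing the bias, removing the variance, or choosing stepsizes in hindsight. A polynomially faster method must leave the class (1)–(2), as anchoring does [6].

Our hard game has quasi-polynomial dimension, and we do not know whether the logarithmic factor in Theorem 1 is needed. The theorem does not cover averaged outputs, negative weights, or rules that violate (2).

## Appendix A: Related Work

**Lower Bounds for Extragradient:** Golowich et al. [7] prove a squared-residual bound of order $1/k$ for a class of time-invariant methods. Wu et al. [3] prove $\Omega(k^{-4/3-\varepsilon})$ for single-stepsize EG with scheduled or i.i.d. steps. Both use affine instances, and the upper bounds of [3] show that biaffine games cannot give Theorem 1. For general first-order methods the optimal order is $1/k^2$ [6].

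**Lower Bounds for Long Steps:** Ma and Chen [8] use selected long steps of gradient descent to move the trajectory into fresh coordinates. Jung, Cho and Yun [9] link coordinates by one-sided Huber functions; see also [10]. Our chains borrow this device. Those instances are tailored to a given schedule. Here, travelling pulses make the gain per stage exceed the cost of guessing the schedule.

**Other Ingredients:** The limited spread of supports in our cyclic block is the classical zero-chain argument [11]. Dividing a budget among all guesses is familiar from universal portfolios [12].

## Appendix B: Proof of Theorem 1

Throughout, $c$ is fixed, $k$ is sufficiently large in terms of $c$, and $\ell=\log k$. Implied constants depend only on $c$. Complex spaces are treated as real inner product spaces.

We first build a $1/10$-co-coercive operator that is hard for all steps (1) with
$$\sigma_t\le c\max\{\eta_t,1\},\qquad\pi_t([1-x,1])\ge x/c.$$
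Section B.5 converts it into a game and rescales it. For a given sequence of steps, define
$$\tau_t=\sum_{i<t}\eta_i,\qquad R_t=\tau_t+\sigma_t,\qquad b_t=\eta_t\sigma_t\!\int v\,\pi_t(dv),\qquad p_t(\lambda)=1-\eta_t\lambda+b_t\lambda^2 .$$
Thus $\tau_t$ is the elapsed time, $R_t$ is the time to which step $t$ looks ahead, and $b_t\le c(\eta_t+\eta_t^2)$. For a linear operator $A$, step $t$ multiplies the state by $p_t(A)$. On a direct sum, a step acts on each block separately.

### B.1 A Cyclic Block Bounds the Stepsizes

Let $d=2k+3$. Let $U$ be the cyclic shift $e_i\mapsto e_{i+1}$ on $\mathbb R^d$, with indices $0,\dots,d-1$, and let $D=(I-U)/2$. Write $\Sigma(X)$ for the sum of the coordinates of $X$, and $X^\circ$ for its projection onto $\{\Sigma=0\}$. Note that $\Sigma(DX)=0$.

If $X$ has a zero coordinate, its mean is at most $\|X^\circ\|$ in absolute value. In that case
$$|\Sigma(X)|\le d\|X^\circ\|,\qquad\|X\|\le d\|X^\circ\|.\tag{3}$$

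The matrix $D$ is normal and $1$-co-coercive. Since $d$ is odd, its eigenvalues on $\{\Sigma=0\}$ satisfy $|\lambda|\le1$ and $|\operatorname{Im}\lambda|\ge\frac12\sin(\pi/d)\ge1/d$. Hence $|1-x\lambda|\ge\max\{1,x\}/d$ for $x\ge0$, and
$$\|DX\|\ge\frac{\|X^\circ\|}d,\qquad\|(I-xD)X^\circ\|\ge\frac{1+x}{2d}\|X^\circ\|.\tag{4}$$

The *cyclic block* is $F(X)=DX-\kappa X^-$, started at $X_0=e_0$. Here $X^-=\max\{-X,0\}$ coordinatewise and $\kappa=1/(12d^3)$. Put $\Lambda=k^{24}$.

**Lemma 1.** *If $\|F(X_n)\|\le1$ in the cyclic block for some $n\le k$, then*
$$\sum_{t<n}(\eta_t+\eta_t^2)\le\Lambda\qquad\text{and}\qquad R_t\le\Lambda\quad(t<n).\tag{5}$$

*Proof.* The vector $X_t$ is supported on $\{0,\dots,2t\}$, so (3) applies to it. Let $a_t=\|X_t^\circ\|$ and $\Sigma_t=\Sigma(X_t)$. The query points of step $t$ are $Y=(I-xD)X_t+x\kappa X_t^-$ with $x=\sigma_tv$. We have
$$\Sigma_{t+1}-\Sigma_t=\kappa\eta_t\int\|Y^-\|_1\,d\pi_t\ge0 .$$
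Therefore $\Sigma_t\ge1$ and $a_t\ge1/d$.

*Length of a step.* We have $\|Y\|\le(1+2x)da_t$ and $\|F(Y)\|\le2\|Y\|$. Also,
$$X_{t+1}-X_t=-(\eta_tI-b_tD)DX_t-\kappa b_tDX_t^-+\kappa\eta_t\int Y^-d\pi_t .$$
By (4), the first term has norm at least $(\eta_t+b_t)a_t/(2d^2)$. The other two have total norm at most $3\kappa(\eta_t+b_t)da_t$. Hence
$$\frac{(\eta_t+b_t)a_t}{4d^2}\le\|X_{t+1}-X_t\|\le4d(\eta_t+b_t)a_t.\tag{6}$$

*Movement of a large state increases the sum.* By (3) and (4),
$$\|Y\|_1\ge\|Y^\circ\|\ge\frac{(1+x)a_t}{4d},\qquad\Sigma(Y)\le\Sigma_t+x\kappa d^2a_t=\Sigma_t+\frac{xa_t}{12d}.$$
Suppose $a_t\ge12d\Sigma_t$. Then $2\|Y^-\|_1=\|Y\|_1-\Sigma(Y)\ge(1+x)a_t/(12d)$. Together with (6), this gives
$$\|X_{t+1}-X_t\|\le1152\,d^5(\Sigma_{t+1}-\Sigma_t).\tag{7}$$

*Conclusion.* Since $1\ge\|F(X_n)\|\ge a_n/d-\kappa da_n\ge a_n/(2d)$, we have $a_n\le2d$ and $\Sigma_n\le2d^2$. Given $t\le n$, let $t'\le n$ be the first index at or after $t$ with $a_{t'}\le24d^3$. Inequality (7) holds for steps $t,\dots,t'-1$, so $a_t=\mathcal O(d^7)$ and $\|X_t\|=\mathcal O(d^8)$. The lower bound in (6) now gives $\eta_t=\mathcal O(d^{11})$ for $t<n$, which implies (5). ∎

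### B.2 Rotation Blocks Force a Run of Long Steps

Let $\lambda(\omega)=\omega^2+i\omega$. For $0<\omega\le1$, multiplication by $\lambda(\omega)$ on $\mathbb C$ is $1/2$-co-coercive. Put $\psi_t(\omega)=\min\{\eta_t^2\omega^2,1\}$.

**Lemma 2.** *There is $C_1=C_1(c)\ge1$ such that the following hold for every step and all $\omega>0$ sufficiently small in terms of $c$. Here $p=p_t(\lambda(\omega))$ and $\psi=\psi_t(\omega)$.*

- *(a) $\log|p|\ge-C_1(\psi+\omega^2)$.*
- *(b) If $\sigma_t<\eta_t/4$, then $\log|p|\ge\psi/10-C_1\omega^2$.*
- *(c) $|p|\ge\eta_t\omega/2$.*

*Proof.* If $\eta_t\le1$, then $\operatorname{Re}p\ge1-(1+c)\omega^2$ and $\psi\le\omega^2$, and all three claims follow.

Otherwise let $\alpha=\eta_t\omega$, $\gamma=b_t/\eta_t^2\in[0,c]$ and $\bar p=1-i\alpha-\gamma\alpha^2$. Then
$$|\bar p|\ge\max\{\alpha,|1-\gamma\alpha^2|\}\ge(2c)^{-1/2},\qquad|p-\bar p|\le\omega(\alpha+3\gamma\alpha^2).$$
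For $\alpha\le1$ the ratio $(\alpha+3\gamma\alpha^2)/|\bar p|$ is $\mathcal O(\alpha)$, and for $\alpha>1$ it is at most $7$. Thus $|p/\bar p-1|\le C_0\omega\sqrt\psi\le1/2$ for some $C_0=C_0(c)$. This proves (c), and it gives
$$\log|p|\ge\log|\bar p|-2C_0\omega\sqrt\psi\ge\log|\bar p|-\psi/10-10C_0^2\omega^2 .$$
Now $|\bar p|^2=1+(1-2\gamma)\alpha^2+\gamma^2\alpha^4$. This is at least $\max\{1-2c\alpha^2,1/(2c)\}$, which proves (a). In case (b) we have $\gamma\le1/4$, so $\log|\bar p|\ge\frac12\log(1+\psi/2)\ge\psi/5$. ∎

Fix the parameters
$$N=\lceil\ell^3\rceil,\qquad M=4e^{4C_1},\qquad J=\lceil6\log_2\ell\rceil,\qquad G=M^J,$$
so that $\ell^6\le G\le\ell^{\mathcal O(1)}$. Define frequencies and scales by
$$\omega_j=\frac{M^j}{G^{17}\sqrt k}\quad(0\le j\le J),\qquad\mathcal S=\{2^iG^{16}:i\in\mathbb Z,\ 1\le2^i\le\sqrt k\}.$$
Then $|\mathcal S|\le\ell$. *Rotation block* $j$ is multiplication by $\lambda(\omega_j)$ on $\mathbb C$, started at $1$.

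**Lemma 3.** *Let $n\le k$, and suppose $|\prod_{t<n}p_t(\lambda(\omega_j))|\le e^{-2}$ for $0\le j\le J$. Then there are $s\in\mathcal S$ and indices $T_0<\dots<T_N<n$ with*
$$\sigma_{T_i}\ge\frac s4\ \ \text{for all } i,\qquad\sum_{t=T_0}^{T_N}\eta_t^2\le G^2s^2,\qquad\sum_{t=T_0}^{T_N}\eta_t\le\frac{s^2}{G^{15}}.\tag{8}$$

*Proof.* Let $\Psi_j=\sum_{t<n}\psi_t(\omega_j)$, and let $\Psi_j^+$ be the part contributed by steps with $\sigma_t\ge\eta_t/4$. Since $C_1k\omega_j^2\le1$, Lemma 2(a,b) gives
$$-2\ge(\Psi_j-\Psi_j^+)/10-C_1\Psi_j^+-1.$$
Therefore $\Psi_j\ge1/C_1$ and $\Psi_j^+\ge\Psi_j/(1+10C_1)$.

*Doubling.* We claim that $\Psi_{j+1}\ge2\Psi_j$. Suppose first that at least $\Psi_j/2$ steps have $\eta_t\omega_j\ge1/2$. By Lemma 2(c), each of them has $\log|p_t(\lambda(\omega_{j+1}))|\ge4C_1$. Applying (a) to the other steps gives $-2\ge2C_1\Psi_j-C_1\Psi_{j+1}-1$, and the claim follows. Otherwise, the steps with $\eta_t\omega_j<1/2$ contribute at least $\Psi_j/2$ to $\Psi_j$, and each of their contributions at least quadruples.

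Writing $\Psi=\Psi_J$ and $\omega=\omega_J$, we obtain
$$\Psi\ge\ell^6\Psi_0\ge\ell^6/C_1,\qquad k\omega^2=G^{-32}.$$

*Choice of scale.* Steps with $\eta_t<G^{16}$ contribute at most $1$ to $\Psi$. Assign every other step with $\sigma_t\ge\eta_t/4$ to the largest $s\in\mathcal S$ with $s\le\eta_t$. Such a step has $\psi_t(\omega)\le4s^2\omega^2$. By the lower bound on $\Psi_J^+$, some $s$ receives at least $\Psi/(\ell^2s^2\omega^2)$ steps. As $s\omega\le1$, this number is at least $\ell^4/C_1$.

*Choice of interval.* Split these steps, in order, into groups of $N+1$, and discard the remainder. The groups span $W\ge\Psi/(2\ell^5s^2\omega^2)$ disjoint intervals of indices. By Markov's inequality, one such interval $I$ satisfies both
$$|I|\le\frac{3k}W\le\frac{s^2}{G^{32}},\qquad\sum_{t\in I}\psi_t(\omega_0)\le\frac{3\Psi_0}W<s^2\omega^2\le1 .$$
No term of the last sum is truncated at $1$, so $\sum_I\eta_t^2\le s^2\omega^2/\omega_0^2=G^2s^2$. Cauchy–Schwarz gives the remaining bound in (8). ∎

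### B.3 Chains Amplify Long Steps

Let $\operatorname{sinc}y=\int_0^1\cos(\xi y)\,d\xi$ and $\Phi(x)=\operatorname{sinc}(2-x)-\operatorname{sinc}2$. We use $\operatorname{sinc}\ge-1/3$ and
$$\Phi(x)\le-\tfrac14\min\{|x|,1\}\ \ (x\le0),\qquad\Phi(x)\ge\tfrac x4\ \ (0\le x\le1),\qquad\Phi(x)\le\tfrac12x_+ .\tag{9}$$
To verify (9), note that $-\operatorname{sinc}'y=\int_0^1\xi\sin(\xi y)\,d\xi$ is bounded by $1/2$ and is concave on $[0,\pi]$. It exceeds $0.3$ at $y=1$ and $y=3$, hence on all of $[1,3]$. For $y\ge3$ we have $\operatorname{sinc}y\le1/(2\pi)<\operatorname{sinc}2-1/4$.

**Construction.** A *chain* is specified by pairs $(\nu_j,\rho_j)\in[1/\Lambda,1]\times[0,\Lambda]$, for $1\le j\le m$. Put $H=3\Lambda^2$. The state space is the orthogonal sum of $m$ *stages* $\mathbb R\times\mathbb C^H$ and a final copy of $\mathbb R^d$.

The linear map $A$ vanishes on the real coordinate of each stage. It multiplies the $l$th complex coordinate of stage $j$ by $\lambda(\nu_jl/H)$, and it equals $D$ on $\mathbb R^d$. In stage $j$, define
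$$\chi_j(r)=H^{-1/2}\big(e^{-i\nu_jlr/H}\big)_{l=1}^H,\qquad P_j=\big(1,\chi_j(0)\big),\qquad Q_j=\big(-\operatorname{sinc}2,\ \chi_j(\rho_j+2/\nu_j)\big).$$
Let $P_{m+1}=e_0\in\mathbb R^d$ and $Q_0=0$. The operator of the chain is
$$F(X)=AX+\sum_{j=1}^m\langle g_j,X\rangle_+\,g_j,\qquad g_j=Q_j-P_{j+1}.\tag{10}$$
We have $\|g_j\|^2\le4$, and $g_i\perp g_j$ when $|i-j|\ge2$. The sum in (10) is therefore the gradient of an $8$-smooth convex function.

**Lemma 4.** *Let $n\le k$, assume (5), and put $\delta=1/(100c^2)$. Let $-1=t_0<t_1<\dots<t_m<n$ and $u_j=t_{j-1}+1$. Suppose that for each $j$ there is $h_j\ge1/\delta$ such that:*

- *(i) $R_{t_j}\ge4h_j+\max\{\tau_{t_j},R_{u_j},\dots,R_{t_j-1}\}$;*
- *(ii) $2h_j\le R_{t_j}-\tau_{u_j}-\rho_j\le3h_j$;*
- *(iii) $\nu_j\sum_{t=u_j}^{t_m}(\eta_t+\eta_t^2)\le\delta h_j$;*
- *(iv) $R_t\le R_{t_j}+\delta h_j^2$ for $t_j<t\le t_m$.*

*Then the chain started at $K_1P_1$, with $K_1>0$, satisfies*
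$$\|F(X_n)\|\ge\frac{K_1}{d^3}\prod_{j=1}^m\frac{\nu_jh_j^2}{8c^2}.$$

*Proof.* By (i), $\sigma_{t_j}\ge4h_j>c$, so $\eta_{t_j}\ge\sigma_{t_j}/c\ge4h_j/c>1$. Then (iii) gives $\nu_jh_j\le\delta c^2/16\le1/3$, and (ii) gives $\rho_j\ge h_j$.

*Step 1: linear steps translate the pulses.* Let $u_j\le u\le t\le t_m$ and $0\le x\le\sigma_t$. Set
$$E=(I-xA)\prod_{t'=u}^{t-1}p_{t'}(A),\qquad r=\tau_t+x-\tau_u\in[0,\Lambda].$$
For $0<\xi\le\nu_j$,
$$|p_{t'}(\lambda(\xi))-e^{-i\xi\eta_{t'}}|\le\xi^2\big(\eta_{t'}+\tfrac12\eta_{t'}^2+2b_{t'}\big)\le2c^2\nu_j^2(\eta_{t'}+\eta_{t'}^2),$$
$$|1-x\lambda(\xi)-e^{-i\xi x}|\le\xi^2\big(x+\tfrac12x^2\big)\le c^2\nu_j^2\max\{\eta_t^2,1\}.$$
The sum in (iii) is at least $1$, so these errors add up to at most $3c^2\delta\nu_jh_j=0.03\,\nu_jh_j$. Hence the multiplier of $E$ at frequency $\xi$ is within $e^{0.03\nu_jh_j}-1\le0.06\,\nu_jh_j$ of $e^{-i\xi r}$.

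Next, $\langle\chi_j(r'),\chi_j(r'')\rangle$ is a Riemann sum for $\operatorname{sinc}y$, where $y=\nu_j(r'-r'')$. Its error is at most $|y|/H$. Below we always have $|y|\le3\Lambda$, so this error is at most $1/\Lambda\le\delta\nu_jh_j$.

Consequently, each of the following holds with error at most $\nu_jh_j/8\le1/24$:
$$\begin{aligned}\langle Q_j,EP_j\rangle&\approx\Phi(\nu_j(r-\rho_j)),&\langle P_j,EP_j\rangle&\approx1+\operatorname{sinc}(\nu_jr),\\ \langle P_j,EQ_j\rangle&\approx\Phi(-\nu_j(r+\rho_j)),&\langle Q_j,EQ_j\rangle&\approx(\operatorname{sinc}2)^2+\operatorname{sinc}(\nu_jr).\end{aligned}\tag{11}$$

*Step 2: through step $t_m$, penalty $j$ acts only at step $t_j$.* We prove by induction on $t$ that, for $u_j\le t\le t_j$,
$$X_t=\sum_{i=1}^jK_i\prod_{t'=u_i}^{t-1}p_{t'}(A)\,(P_i-Q_{i-1}),\qquad K_{i+1}\ge\frac{\nu_ih_i^2}{8c^2}K_i\quad(i<j).\tag{12}$$
This holds at $t=0$. Assume it at $t$, and let $Y=(I-xA)X_t$ with $0\le x\le\sigma_t$. Let $E_i$ and $r_i$ be the objects of Step 1 for $u=u_i$.

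For $i>j$, we have $\langle g_i,Y\rangle=0$.

For $i<j$,
$$\begin{aligned}\langle g_i,Y\rangle={}&K_i\langle Q_i,E_iP_i\rangle-K_{i+1}\big[\langle Q_i,E_{i+1}Q_i\rangle+\langle P_{i+1},E_{i+1}P_{i+1}\rangle\big]\\&+K_{i+2}\langle P_{i+1},E_{i+2}Q_{i+1}\rangle,\end{aligned}$$
where the last term is present only if $i+2\le j$. By (9), (11) and $\rho_{i+1}\ge h_{i+1}$, that term is negative. The bracket is at least $-\frac13+\frac23-\frac1{12}=\frac14$. By (ii) and (iv), $r_i-\rho_i\le3h_i+\delta h_i^2\le4\delta h_i^2$. The first term is therefore at most
$$K_i\big(2\delta\nu_ih_i^2+\nu_ih_i/8\big)\le3\delta\nu_ih_i^2K_i\le0.24\,K_{i+1}.$$
Thus $\langle g_i,Y\rangle<0$.

For $i=j$, we have $\langle g_j,Y\rangle=K_j\langle Q_j,E_jP_j\rangle$. If $t<t_j$ or $x=0$, then (i) and (ii) give $r_j-\rho_j\le-h_j$. In that case $\langle g_j,Y\rangle<0$ by (9) and (11).

Taking $x=0$ shows that $F(X_t)=AX_t$. The points $Y$ are therefore the actual query points. If $t<t_j$, no penalty acts and $X_{t+1}=p_t(A)X_t$. If $t=t_j$, then
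$$X_{t+1}=p_t(A)X_t+K_{j+1}(P_{j+1}-Q_j),\qquad K_{j+1}:=\eta_t\int\langle g_j,Y\rangle_+\,d\pi_t .$$
For $x\in[\sigma_t-h_j,\sigma_t]$, condition (ii) gives $r_j-\rho_j\in[h_j,3h_j]$. By (9) and (11), $\langle g_j,Y\rangle\ge K_j\nu_jh_j/8$ at these points. Their total weight is
$$\eta_t\,\pi_t([1-h_j/\sigma_t,1])\ge\frac{\eta_th_j}{c\sigma_t}\ge\frac{h_j}{c^2}.$$
Hence $K_{j+1}\ge K_j\nu_jh_j^2/(8c^2)$, which completes the induction.

*Step 3: the last pulse keeps the residual large.* Let $Z$ denote the $\mathbb R^d$-component of $X$. At time $t_m+1$ it equals $K_{m+1}e_0$. At every point $X$, the corresponding component of $F(X)$ is $DZ-\beta e_0$, where $\beta=\langle g_m,X\rangle_+\ge0$. Its coordinates sum to $-\beta$.

So $\Sigma(Z_t)$ never decreases, whatever happens in the stages. Moreover, $Z_n$ is supported on $\{0,\dots,2k\}$. At time $n$ we have $\beta\le\sqrt d\,\|F(X_n)\|$, and therefore $\|DZ_n\|\le d\|F(X_n)\|$. By (3) and (4),
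$$K_{m+1}\le\Sigma(Z_n)\le d^2\|DZ_n\|\le d^3\|F(X_n)\|.\qquad∎$$

### B.4 A Fixed Family of Chains Suffices

Earlier steps may look ahead past a given long step, so that (i) fails for it. The next lemma finds a step for which (i) holds. Let $q=\lceil2+c\log(2\Lambda)\rceil=\mathcal O(\ell)$.

**Lemma 5.** *Assume (5) and let $T<n$. At most $q$ indices $t\le T$ satisfy $R_t>\tau_T+c$. If $u\le T$ and $V:=\max_{u\le t\le T}R_t-\tau_T\ge2c$, then one of these indices lies in $[u,T]$ and satisfies*
$$R_t\ge\frac V{2q}+\max\{\tau_T,R_u,\dots,R_{t-1}\}.$$

*Proof.* For $t\le T$, the numbers $y_t=\tau_T+c-\tau_t$ are nonincreasing and lie in $[c,2\Lambda]$. If $t<T$ and $R_t>\tau_T+c$, then $\sigma_t>y_t\ge c$. This forces $c\eta_t\ge\sigma_t>y_t$, so $y_{t+1}\le(1-1/c)y_t$. That can happen at most $c\log(2\Lambda)$ times.

The running maximum of the list $\tau_T+V/2,\ R_u,\dots,R_T$ rises by $V/2$ in total. It rises only at indices with $R_t>\tau_T+c$, so one rise is at least $V/(2q)$. ∎

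For $s\in\mathcal S$, let $\mathcal C_s$ be the set of all chains whose list of pairs consists of:

- between $1$ and $q$ *slow* pairs $(1/\Lambda,\rho)$, with $\rho\in\{1,\dots,\Lambda\}$, followed by
- $N$ *fast* pairs $(1/(G^4s),\rho)$, with $\rho\le s^2$ a positive integer multiple of $s/G$.

Then $|\mathcal C_s|\le\Lambda^{2q}(Gs)^N$. Start each chain in $\mathcal C_s$ at $|\mathcal C_s|^{-1/2}P_1$. This family does not depend on the steps.

**Lemma 6.** *If (5) and (8) hold with $T_N<n\le k$, then some chain in $\mathcal C_s$ has $\|F(X_n)\|>1$.*

*Proof.* We choose the indices $t_j$ of Lemma 4 one at a time. All our choices will have $h_j\ge s/G\ge G^{15}$ and $R_{t_j}\ge\tau_{T_0}$. Hence (8) gives
$$R_t\le\tau_{T_0}+(1+c)s^2/G^{15}\le R_{t_j}+\delta h_j^2\qquad(T_0\le t\le T_N).\tag{13}$$
We also use $G\ge32q$.

*Slow stages.* Apply Lemma 5 with $u=u_j$ and $T=T_0$. Here $V\ge\sigma_{T_0}\ge s/4$. Let $t_j$ be the resulting index and set $h_j=4V/G$. Repeat until $t_j=T_0$. By the first claim of Lemma 5, this takes at most $q$ rounds.

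Condition (i) holds because $4h_j\le V/(2q)$. Condition (iii) holds with $\nu_j=1/\Lambda$ by (5). For $t_j<t\le T_0$ we have $R_t-R_{t_j}\le V=Gh_j/4\le\delta h_j^2$. Together with (13), this gives (iv). Condition (ii) confines $\rho_j$ to a subinterval of $[h_j,\Lambda]$ of length $h_j$, so we can take $\rho_j$ to be an integer.

*Fast stages.* For $i=1,\dots,N$ in turn, apply Lemma 5 with $T=T_i$ and the current $u_j$, which lies in $(T_0,T_i]$. Let $t_j$ be the resulting index and set $h_j=s/G$.

Condition (i) holds because $V/(2q)\ge s/(8q)\ge4h_j$. By (8), the left side of (iii) is at most $2G^2s^2/(G^4s)=2h_j/G\le\delta h_j$. Condition (iv) follows from (13). By the first inequality in (13), condition (ii) confines $\rho_j$ to a subinterval of $[h_j,s^2]$ of length $h_j$. This interval contains a multiple of $h_j$.

*Total gain.* The chain so selected belongs to $\mathcal C_s$. In Lemma 4, each slow stage contributes a factor of at least $1/\Lambda$, and each fast stage contributes $s/(8c^2G^6)$. Also $K_1\ge\Lambda^{-q}(Gs)^{-N/2}$. Since $\sqrt s\ge G^8$,
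$$\|F(X_n)\|\ge d^{-3}\Lambda^{-2q}\left(\frac{\sqrt s}{8c^2G^{13/2}}\right)^{N}\ge d^{-3}\Lambda^{-2q}G^N\ge\exp\big(\ell^3-\mathcal O(\ell^2)\big)>1.\qquad∎$$

### B.5 Assembling the Game

Let $F$ be the direct sum of the cyclic block, the rotation blocks, and all chains in $\mathcal C_s$ for all $s\in\mathcal S$. Let $\theta_0$ collect their starting points. Then $F$ is positively homogeneous, $F(0)=0$, and
$$\|\theta_0\|^2=1+(J+1)+2|\mathcal S|\le3\ell .$$

Suppose some sequence of steps has $\|F(\theta_n)\|\le e^{-2}\omega_0$ for some $n\le k$. Then every block has residual at most $e^{-2}\omega_0<1$. Lemma 1 gives (5). Since $|\lambda(\omega_j)|\ge\omega_0$, Lemma 3 applies and gives (8). Lemma 6 then produces a block with residual greater than $1$, a contradiction. Hence every sequence satisfies
$$\min_{n\le k}\|F(\theta_n)\|^2\ge e^{-4}\omega_0^2\ge\frac{\|\theta_0\|^2}{3e^4\,\ell\,G^{34}\,k}.\tag{14}$$

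The operator has the form $F=A+\nabla w$. Here $A$ is linear, normal and $1/2$-co-coercive, and $w$ is convex, piecewise quadratic and $8$-smooth. Define
$$S=\tfrac12(A-A^\top),\qquad\varphi(x)=\tfrac12\langle x,Ax\rangle+w(x),\qquad f(x,z)=\varphi(x)+\langle x,Sz\rangle-\varphi(z).$$
The game $f$ is convex-concave, and its operator is
$$\widetilde F(x,z)=\big(\nabla\varphi(x)+Sz,\ \nabla\varphi(z)+Sx\big).$$
In the coordinates $(x\pm z)/\sqrt2$, the linear part of $\widetilde F$ is $A\oplus A^\top$, which is $1/2$-co-coercive by normality. The remaining part $(\nabla w(x),\nabla w(z))$ is $1/8$-co-coercive. Thus $\widetilde F$ is $1/10$-co-coercive. Since $\widetilde F(\theta,\theta)=(F(\theta),F(\theta))$, inequality (14) holds for $\widetilde F$ started at $(\theta_0,\theta_0)$.

Finally, multiply $f$ by $L/10$. A $c$-ray step $(\eta,\sigma,\pi)$ for the rescaled game is the step $(L\eta/10,L\sigma/10,\pi)$ for $\widetilde F$, and this step is of the kind treated above. Because $G\le\ell^{\mathcal O(1)}$, the theorem follows for all $k\ge k_0(c)$. For $3\le k<k_0$, use the game for $k_0$ and enlarge $C$. ∎

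## Appendix C: Proofs of the Corollaries

*Proof of Corollary 1.1.* For each $j\ge2$, take the instance of Theorem 1 with horizon $2^j$. By homogeneity we may scale its starting point to have norm $1/j$. The direct sum of these instances is $1/L$-co-coercive on $\ell^2$, and $\|\theta_0\|\le1$. At time $k$, block $j=\lceil\log_2k\rceil$ has squared residual at least $L^2/\big(j^22^j(j\log2)^C\big)$. This gives the claim for a suitable $C'$. ∎

*Proof of Corollary 1.2.* We have
$$\operatorname{Gap}_{\mathcal B}(\theta)=\langle F(\theta),\theta-\theta^*\rangle+\|\theta_0-\theta^*\|\,\|F(\theta)\|.$$
The first term is nonnegative by monotonicity, and Theorem 1 bounds the second. ∎

## Appendix D: Proof of Theorem 2

By scaling, assume $L=1$. Write $F_s=F(\theta_0-s\eta F(\theta_0))$ for $s\in[0,2]$. Monotonicity and Lipschitz continuity give
$$\langle F_s,\theta_0-\theta^*\rangle\ge s\eta\langle F_s,F_0\rangle,\qquad\|F_s-F_{s'}\|\le\eta|s-s'|\,\|F_0\|.$$

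*Upper bound for RAMPAGE+.* Let $v=|2u-1|$ and $\bar F=(F_{1+v}+F_{1-v})/2$. Expanding $\|\theta_0-\eta\bar F-\theta^*\|^2$ gives
$$\Delta\|F_0\|^2\le\|\bar F-F_0\|^2-\|F_0\|^2-v\langle F_{1+v}-F_{1-v},F_0\rangle\le(\eta^2-1+2v^2\eta)\|F_0\|^2 .$$
The bound in expectation follows from $\mathbb Ev^2=1/3$.

*Upper bound for RAMPAGE.* With $s=2u$, the same expansion gives
$$\Delta\|F_0\|^2\le\|F_s-F_0\|^2+2(1-s)\langle F_s-F_0,F_0\rangle+(1-2s)\|F_0\|^2 .$$
Since $\mathbb E(1-s)=0$, we may replace $F_s-F_0$ by $F_s-F_1$ in the expectation of the middle term. Using $\mathbb Es^2=4/3$ and $\mathbb E(1-s)^2=1/3$, we get $\mathbb E\Delta\le\frac43\eta^2+\frac23\eta-1$.

*Sharpness.* For $0<\varepsilon<1$, define on $\mathbb R^2$
$$F(y,z)=\big(y,\ g(y,z)\big),\qquad g(y,z)=\min_{|a|\le\varepsilon}(a^2z-2ay).$$
This operator vanishes at $\theta^*=0$ and is $(1+3\varepsilon)$-Lipschitz. To see that it is monotone, take two points with $z\ge z'$ and let $a$ attain the minimum at $(y,z)$. Then $g(y,z)-g(y',z')\ge a^2(z-z')-2a(y-y')$, so
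$$\big\langle F(y,z)-F(y',z'),\ (y-y',z-z')\big\rangle\ge\big(y-y'-a(z-z')\big)^2\ge0 .$$

For $z>0$ and $|y|\le\varepsilon z$ we have $g=-y^2/z$. Start at $\theta_0=(1,R)$ with $R$ large. Then
$$F_s=\Big(1-s\eta,\ -\frac{(1-s\eta)^2}{R+s\eta/R}\Big).$$
For RAMPAGE+, as $R\to\infty$,
$$\eta^2\Delta\to\big(1-\eta(1-\eta)\big)^2-1+2\eta\big((1-\eta)^2+v^2\eta^2\big)=\eta^2(-1+2v^2\eta+\eta^2),$$
uniformly in $u$. For RAMPAGE,
$$\eta^2\,\mathbb E\Delta\to\mathbb E\Big[\big(1-\eta(1-s\eta)\big)^2-1+2\eta(1-s\eta)^2\Big]=\eta^2\big(-1+\tfrac23\eta+\tfrac43\eta^2\big).$$

Finally, replace $F$ by $(F+\mu I)/(1+4\varepsilon)$ with $0<\mu\le\varepsilon$. This operator is $1$-Lipschitz and strongly monotone, so $0$ is its unique zero. Letting $\mu\to0$, then $R\to\infty$, then $\varepsilon\to0$ recovers the same limits. The thresholds in the table are the positive roots of the three quadratics, with $v=1$ in the first. ∎
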